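# How Many Products Can Spike Counts Make? A Concave-Hull Law at Large Latency

Claude

*Autonomous unpublished manuscript*

## Abstract

Count-decoded spike-driven attention multiplies matrices with entries in $\{0,\dots,T\}$, where $T$ is the latency. We determine how many distinct results such a product can have, up to a constant factor, for every fixed number of factors and all fixed dimensions. For widths $n_0,\dots,n_L$, let $f$ be the least concave majorant of the points $(i,1/n_i)$. The number of products has order $T^E$, where $E=\int_0^L f^{-2}$, divided by an explicit logarithmic factor when the smallest width occurs at least three times. For square factors, this solves the matrix version of Erdős's multiplication table problem to within a constant factor and proves a conjecture of Afifurrahman. For attention on linearly independent token inputs, it shows that the nominal two-budget envelope has the correct order as $T\to\infty$ exactly when the token count differs from the head width. We also characterize the fixed widths for which, at large $T$, the product identifies random operands up to a bounded list. At fixed depth, the exponent remains asymptotically correct for growing, comparable widths when $T$ is superpolynomial in them.

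## 1 Introduction

Spike-driven Transformers replace softmax attention by products of spike-valued matrices (Zhou et al., 2023; Yao et al., 2025). When spikes are counted before multiplication, the scores $QK^\top$ and the head output $QK^\top V$ are products of bounded nonnegative integer matrices. Different operands can give the same product, so counting spike states may overstate what attention can express.

Anonymous (2026) made these collisions the subject of a capacity theory. That work bounds the number of score traces by the smaller of a branch budget, which counts operands, and a score budget, which counts arrays of scores. The bound is attained when generic real shifts separate all operand pairs. For raw, unshifted products, small enumerations fall below it, and the true growth was left undetermined.

This paper asks: **how many distinctions survive raw multiplication, and how does the answer depend on the widths and the number of factors?**

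Over the reals, the narrowest width is the only internal constraint on a matrix product. For bounded integers, we find that the whole concave hull of the reciprocal widths matters. Our contributions are:

- **The exact order for every fixed chain.** Theorem 1 counts products of any fixed length and shape as $T\to\infty$, including the logarithmic factors. Theorem 3 extends the exponent to growing, comparable widths when $T$ is superpolynomial in them.
- **A criterion for operand survival.** For fixed widths and large $T$, random operands are recoverable up to a bounded list exactly when the reciprocal widths are concave and the smallest width occurs at most twice (Theorem 2).
- **Tight capacities for raw attention.** For individually addressable tokens, we obtain the order in $T$ of the score capacity and of the full-network trace capacity (Corollaries 2 and 3).

## 2 Related Work

**Spiking expressivity.** Nguyen et al. (2025) count the input regions of discrete-time spiking networks. Anonymous (2026) counts the traces assignable to those regions. We adopt the latter setting and its tagged lookup construction, but use no recovery shifts.

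**Multiplication tables.** Ford (2008) found the order of the scalar multiplication table, and Koukoulopoulos (2010; 2014) treated more factors. Afifurrahman (2023) posed the problem for $L$ integer $n\times n$ matrices with entries in $[-T,T]$. He proved the lower bound $T^{n^2+(L-1)n-o(1)}$. Using determinants, he proved the upper bound $o(T^{Ln^2})$ for $L\ge6$ and conjectured it for $2\le L\le5$. For $L=2$, the matrix divisor bound of Browning et al. (2026, Theorem 1.3) implies the lower bound $T^{\lceil3n^2/2\rceil-o(1)}$. We show that the exponent is $Ln^2$. Our upper bound follows Afifurrahman's determinant argument and removes a factor $\log T$ from it.

**Lattice methods.** Counting integer matrices through the lattices they span goes back to Schmidt (1968) and Katznelson (1994). Nguyen and Stern (1999) recover hidden factors from short vectors in an orthogonal lattice. Our decoding lemma combines that idea with an approximate form of the canonical filtration of a lattice (Grayson, 1984). Lemmas A.4 and A.6 use averaging of Minkowski–Hlawka type.

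## 3 Preliminaries

Unless stated otherwise, constants in $O$, $\ll$ and $\asymp$ may depend on the dimensions and the depth, but not on $T$.

**Count decoding and addressable slots.** Consider $m$ input states, each with $s$ tokens, and a head of width $d$ with independently parameterized branches. Each state produces $Q,K,V\in\{0,\dots,T\}^{s\times d}$. Let $D^{\rm real}$ count the $m$-tuples of raw score matrices realizable as the parameters vary. With nominal alphabets and no exposure caps, the two-budget envelope is

$$D^{\rm real}\le D^{\rm cap}:=\min\{(T+1)^{2msd},\,(dT^2+1)^{ms^2}\}.\tag{1}$$

We call the $ms$ token slots *addressable* if their input vectors are linearly independent and the branches use soft-reset neurons with no leak, threshold $1$ and initial potential in $[0,1)$. Constant drive $j/T$ then gives exactly $j$ spikes, and a linear map can set each slot's drive separately. Every count assignment is therefore realizable. One-hot tags provide such inputs (Anonymous, 2026, Corollary A.12).

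**The scalar table.** For $T\ge3$, set $\Phi_0(T)=\Phi_1(T)=1$. For $k\ge2$, set

$$\Phi_k(T)=(\log T)^{\delta_k}(\log\log T)^{3/2},\qquad \delta_k=u\log u-u+1,\quad u=\frac{k-1}{\log k}.$$

Thus $\delta_2=0.0860\ldots$ and $\delta_3=0.2701\ldots$.

**Lemma 1** (Ford and Koukoulopoulos; see Koukoulopoulos, 2014, Theorems 1.1–1.2). *Fix $k\ge1$ and $0<c<C$. For large $T$, uniformly over $T^c\le Z_1,\dots,Z_k\le T^C$,*

$$\bigl|\{z_1\cdots z_k:z_j\in\mathbb Z,\ 1\le z_j\le Z_j\}\bigr|\asymp Z_1\cdots Z_k/\Phi_k(T).$$

## 4 Theory: From Two Budgets to a Concave Hull

We first extend the two budgets to longer products, and then state how closely the resulting bound is attained. Appendix A contains the proofs.

### 4.1 Product capacity and the hull exponent

**Definition 1** (Product capacity). *For positive integers $\mathbf n=(n_0,\dots,n_L)$ with $L\ge1$, let*

$$N_{\mathbf n}(T)=\bigl|\{A_1\cdots A_L:A_i\in\{0,\dots,T\}^{n_{i-1}\times n_i}\}\bigr|.$$

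*Define $N^\pm_{\mathbf n}(T)$ in the same way with entries in $\{-T,\dots,T\}$.*

The partial product $A_{i+1}\cdots A_j$ takes $O(T^{(j-i)n_in_j})$ values. Every way of cutting the chain thus gives a budget. The best exponent is

$$E=\min_{0=i_0<\dots<i_h=L}\ \sum_{j=1}^h(i_j-i_{j-1})\,n_{i_{j-1}}n_{i_j}.\tag{2}$$

For $L=2$, the two choices are the branch and score budgets.

Let $f:[0,L]\to\mathbb R$ be the least concave function with $f(i)\ge1/n_i$ for all $i$. Every positive affine function $g$ satisfies

$$\int_t^{t'}g^{-2}=\frac{t'-t}{g(t)g(t')}.\tag{3}$$

Each sum in Equation 2 is therefore $\int g^{-2}$ for a piecewise affine interpolant $g\le f$. Cutting at the breakpoints of $f$ gives $g=f$, so

$$E=\int_0^L\frac{dt}{f(t)^2}.$$

### 4.2 The exact order

**Theorem 1** (Concave-hull law). *Fix $\mathbf n$, and suppose its smallest entry occurs exactly $k+1$ times. For $T\ge3$,*

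$$N_{\mathbf n}(T)\asymp N^\pm_{\mathbf n}(T)\asymp\frac{T^E}{\Phi_k(T)}.$$

Beyond the best budget, the only unbounded loss comes from repeated narrowest widths. Between the first and last of them, the determinant must split into $k$ factors of prescribed size.

**Corollary 1** (Matrix multiplication table). *For fixed $n\ge1$ and $L\ge2$, the number of products of $L$ integer $n\times n$ matrices with entries in $[-T,T]$ has order*

$$\frac{T^{Ln^2}}{(\log T)^{\delta_L}(\log\log T)^{3/2}}.$$

**Example 1** (A bottleneck that rank does not detect). With real entries, widths $(10,3,2)$ and $(10,4,2)$ both produce every $10\times2$ matrix. With spike counts, their capacities have orders $T^{36}$ and $T^{40}$.

### 4.3 Operand survival

A *$J$-list decoder* maps a matrix to at most $J$ operand tuples. It succeeds if its list for $A_1\cdots A_L$ contains $(A_1,\dots,A_L)$.

**Theorem 2** (Survival criterion). *Fix $\mathbf n$, and draw all entries independently and uniformly from $\{0,\dots,T\}$.*

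1. *Suppose the sequence $(1/n_i)$ is concave and the smallest width occurs at most twice. For every $\varepsilon>0$ there is $J$ such that, for all large $T$, some $J$-list decoder succeeds with probability at least $1-\varepsilon$.*
2. *Otherwise, for every fixed $J$, the best success probability tends to zero as $T\to\infty$.*

Concavity says that each internal width is at most the harmonic mean of its neighbors. Under this condition, the integer kernels of successive partial products appear at nondecreasing length scales, which allows them to be read off in order.

### 4.4 Growing widths

**Theorem 3** (Joint limit). *Fix $L$ and $R\ge1$, and write $n=\max_i n_i$. Along any sequence with $n\le R\min_i n_i$ and $\log T/\log(2n)\to\infty$,*

$$\log N_{\mathbf n}(T)=(1+o(1))\,E\log T.$$

The hypothesis asks that the number of bits per entry be large compared with the logarithm of the width. Some such condition is needed, even with $\log(T+1)$ in place of $\log T$. For large $s$ there is a binary $s\times3s$ matrix whose columns have distinct subset sums (Lindström, 1965). Hence $N_{(s,3s,s)}(1)\ge2^{3s^2}$, although $E=2s^2$.

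### 4.5 From chains to attention and full networks

Theorem 1 gives the following orders for fixed dimensions.

| Product | Widths | Exponent $E$ | Logarithmic loss |
|---|---|---|---|
| Scores $QK^\top$ | $(s,d,s)$ | $2s\min\{s,d\}$ | $\Phi_2$, only if $s=d$ |
| Scores with $a$ queries and $b$ keys | $(a,d,b)$ | $\min\{(a+b)d,\,2ab\}$ | $\Phi_2$, only if $a=b=d$ |
| Head output $QK^\top V$ | $(s,d,s,d)$ | $sd+2\min\{s,d\}^2$ | $\Phi_3$, only if $s=d$ |

**Corollary 2** (Tightness of the two-budget envelope). *For fixed $m,s,d$ and addressable slots,*

$$\frac{D^{\rm real}}{D^{\rm cap}}\asymp\begin{cases}1,&s\ne d,\\ \Phi_2(T)^{-m},&s=d.\end{cases}$$

When $s>d$, pair-injective recovery therefore increases the score capacity by a factor that stays bounded as $T$ grows.

**Corollary 3** (Full-network raw capacity). *Fix $m,s$ and a network of $\ell$ blocks, each with $H$ heads, width $D=Hd$, and an identity-gated FFN of width $\gamma D$. Suppose all branches are count-decoded, independently parameterized, and addressable through persistent external tags. Let the trace consist of the raw scores, the values and the FFN Hadamard products. The number of realizable trace assignments has order*

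$$\frac{T^{(1+2\gamma+2\min\{1,s/d\})\,ms\ell D}}{\Phi_2(T)^{\,m\ell(\gamma sD+H\mathbf 1\{s=d\})}}.$$

## 5 Conclusion

At large latency, the concave hull of the reciprocal widths determines how many products spike counts can form. The number of narrowest widths determines the remaining logarithmic loss.

The chain results concern exact products with no spiking nonlinearity between factors. Their constants depend on the widths, so they give no numerical estimates at latencies such as $T=4$. Without addressable slots, the attention counts are only upper bounds.

## A Complete Proofs

Sections A.1 and A.2 prove a decoding lemma and deduce Theorems 2 and 3. Sections A.3–A.5 prove Theorem 1 by splitting the chain at its first and last narrowest widths. Letters used for attention dimensions are reused as local variables.

### A.1 Lattice tools

In this subsection $O(\cdot)$ constants are absolute unless subscripted, and lattices have rank at most $n$, with $n\ge2$. Vector norms are Euclidean and matrix norms are operator norms.

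A sublattice is *primitive* if it is the intersection of the lattice with a subspace. The quotient by it is identified with the orthogonal projection along that subspace, so determinants multiply. We use three standard facts, writing $\lambda_i$ for successive minima.

- **(G1)** We have $\det\Lambda\le\prod_i\lambda_i\le n^n\det\Lambda$, and $\Lambda$ has a basis with $|b_i|\le n\lambda_i$ (Cassels, 1959).
- **(G2)** At most $6^n\prod_i\max\{1,\rho/\lambda_i\}$ lattice vectors have length at most $\rho$ (Henk, 2002). If they span the space of $\Lambda$, this is at most $6^n\rho^{\operatorname{rank}\Lambda}/\det\Lambda$.
- **(G3)** For an integer $a\times b$ matrix $B$ of rank $b$, put $\mathcal S(B)=\mathbb Z^a\cap B\mathbb R^b$ and $\mathcal K(B)=\mathbb Z^a\cap\ker B^\top$. These lattices have equal determinants (Schmidt, 1968). Since $B\mathbb Z^b\subseteq\mathcal S(B)$, this determinant is at most the product of the singular values of $B$.

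For $\beta\ge1$, say that $\Lambda$ has *floor* $(\mu,\beta)$ if, for every $j$, each rank-$j$ sublattice has determinant at least $\mu^j/\beta$.

**Lemma A.1** (Floors).

(a) If a primitive $\Lambda'\subseteq\Lambda$ and the quotient $\Lambda/\Lambda'$ have floors $(\mu,\beta')$ and $(\mu,\beta'')$, then $\Lambda$ has floor $(\mu,\beta'\beta'')$.

(b) A lattice with floor $(\mu,\beta)$ has at most $(n^n\beta)^{O(n)}$ primitive sublattices of rank $c$ and determinant at most $\beta\mu^c$.

*Proof.* (a) Let $\Gamma\subseteq\Lambda$ have image $\bar\Gamma$ in the quotient. The ranks of $\Gamma\cap\Lambda'$ and $\bar\Gamma$ add to that of $\Gamma$. Projection does not increase volume, so $\det\Gamma\ge\det(\Gamma\cap\Lambda')\det\bar\Gamma$.

(b) The lengths of any $j$ independent lattice vectors have product at least $\mu^j/\beta$. By (G2), for $e\ge0$, at most $6^n\beta2^{en}$ vectors have length at most $2^e\mu$.

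For a sublattice $\Gamma$ being counted, let $e_i$ be the least nonnegative integer with $\lambda_i(\Gamma)\le2^{e_i}\mu$. The ratios $\lambda_i(\Gamma)/\mu$ have product at most $n^n\beta$, and those below one have product at least $1/\beta$. Hence $2^{\sum e_i}\le\Theta:=(2n)^n\beta^2$.

There are at most $\Theta^n$ such sequences $(e_i)$. Each allows at most $(6^n\beta\Theta)^n$ choices of independent vectors attaining the minima. Their span determines $\Gamma$. □

**Definition A.1** (Regular matrix). For $a>b$ and $Y,\kappa\ge1$, an integer $a\times b$ matrix $B$ is *$(Y,\kappa)$-regular* if it has rank $b$, $\|B\|\le\kappa Y$, and $\mathcal K(B)$ has floor $(Y^{b/(a-b)},\kappa^a)$.

**Lemma A.2** (Most matrices are regular). Let $\kappa\ge a$. Among rank-$b$ integer $a\times b$ matrices with entries in $[-Y,Y]$, the number that are not $(Y,\kappa)$-regular is at most

$$a^{O(a^2)}\kappa^{-a(a-b)/2}Y^{ab}.$$

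*Proof.* Put $c=a-b$ and $\mu=Y^{b/c}$. Classify kernels by the integers $0\le e_1\le\dots\le e_c$ with $2^{e_i}\le\lambda_i(\mathcal K(B))<2^{e_i+1}$.

Let independent vectors $v_i$ attain these minima. The tuples

$$\Bigl(v_l+\sum_{i<l}m_{il}v_i\Bigr)_{l\le c},\qquad m_{il}\in\mathbb Z,\quad 0\le m_{il}<2^{e_l-e_i},$$

are distinct, and each determines the kernel by its span. Their $l$th vectors have length at most $2a2^{e_l}$. Comparing with the number of all integer tuples of these lengths, the class contains at most

$$a^{O(a^2)}\,2^{\,a\sum_i e_i-\sum_{i<l}(e_l-e_i)}$$

kernels. By (G1)–(G3), each kernel arises from at most $a^{O(a^2)}(Y^b2^{-\sum e_i})^b$ matrices, because the columns of $B$ are independent vectors in $\mathcal S(B)$ of length at most $aY$.

Set $y_j=e_1+\dots+e_j-j\log_2\mu$ and $y_0=0$. The number of matrices in the class is then at most

$$a^{O(a^2)}Y^{b^2}2^{\sum_i(2c-2i+1)e_i}=a^{O(a^2)}Y^{ab}\,2^{\sum_{j=1}^c(y_{j-1}+y_j)}.$$

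The sequence $(y_j)$ is convex, and $y_c\le w:=2a\log_2a$ by (G1) and (G3). If $B$ is not regular, (G1) applied to a violating sublattice gives

$$u:=-\min_jy_j>u_0:=a\log_2(\kappa/a).$$

By convexity, $(y_j)$ lies on or below the broken line through $(0,0)$, its minimum point, and $(c,y_c)$. Therefore $\sum_j(y_{j-1}+y_j)\le c(w-u)$.

Each $y_j$ lies in $[-u,w]$ and in a fixed coset of $\mathbb Z$. So at most $(t+w+2)^c$ classes have $\lfloor u\rfloor=t$. Finally,

$$\sum_{t\ge\lfloor u_0\rfloor}(t+w+2)^c\,2^{c(w-t)}\le a^{O(a^2)}\kappa^{-ac/2}.\qquad\square$$

**Lemma A.3** (Decoding a concave chain). Let $n\ge d_0>\dots>d_h\ge1$ be integers and $0=t_0<\dots<t_h$ be reals. Suppose the interpolant of the points $(t_i,1/d_i)$ is concave. Consider tuples in which $B_i$ is a $(T^{t_i-t_{i-1}},\kappa)$-regular $d_{i-1}\times d_i$ matrix. At most $(n\kappa)^{O_h(n^2)}$ such tuples give the same column space of $B_1\cdots B_h$. Moreover,

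$$\det\mathcal S(B_1\cdots B_h)\ge\kappa^{-h^2n}T^{t_hd_h}.$$

*Proof.* Put $P_0=I$, $P_i=B_1\cdots B_i$ and $\mathcal K_i=\mathcal K(P_i)$. Then $0=\mathcal K_0\subset\dots\subset\mathcal K_h$.

The map $P_{i-1}^\top$ embeds $\mathcal K_i/\mathcal K_{i-1}$ in $\mathcal K(B_i)$ and has norm at most $\kappa^{i-1}T^{t_{i-1}}$. Hence $\mathcal K_i/\mathcal K_{i-1}$ has floor $(\mu_i,\kappa^{hn})$, where

$$\log_T\mu_i=\frac{(t_i-t_{i-1})d_i}{d_{i-1}-d_i}-t_{i-1}=\frac{t_id_i-t_{i-1}d_{i-1}}{d_{i-1}-d_i}.$$

The line through $(t_{i-1},1/d_{i-1})$ and $(t_i,1/d_i)$ meets the horizontal axis at $-\log_T\mu_i$. Consecutive lines meet at positive height and have positive, nonincreasing slopes. Thus $\mu_1\le\dots\le\mu_h$.

Put $\beta=\kappa^{h^2n}$. By Lemma A.1(a), $\mathcal K_h/\mathcal K_{i-1}$ has floor $(\mu_i,\beta)$. We also have

$$\beta^{-1}T^{t_id_i}\le\det\mathcal K_i\le\beta T^{t_id_i}.\tag{4}$$

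The lower bound follows by multiplying the floors of the successive quotients, and the upper bound follows from (G3). This proves the last assertion.

Now fix the column space, and hence $\mathcal K_h$. Given $\mathcal K_{i-1}$, the lattice $\mathcal K_i/\mathcal K_{i-1}$ is primitive in $\mathcal K_h/\mathcal K_{i-1}$ and has determinant at most $\beta^2\mu_i^{d_{i-1}-d_i}$. Lemma A.1(b) leaves $(n^n\beta)^{O(n)}$ choices for $\mathcal K_i$.

Each choice determines $\mathcal S(P_i)$. By (G2) and Equation 4, there are then at most $6^n\beta^2$ choices for each column of $P_i$. The matrices $P_i$ determine the $B_i$. □

### A.2 Operand survival and growing widths

Write $r=\min_i n_i$, and let $p_0<\dots<p_k$ be the indices of width $r$. We call $[0,p_0]$ and $[p_k,L]$ the *arms*, and $[p_0,p_k]$ the *core*. By the Schwartz–Zippel bound, a uniform matrix over $\{0,\dots,T\}$ with dimensions at most $n$ is rank deficient with probability at most $n/(T+1)$.

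*Proof of Theorem 2.* In case 1, the widths decrease strictly along the left arm and increase strictly along the right arm. The core has at most one factor.

By Lemma A.2, there is a constant $\kappa$ such that the following holds with probability at least $1-\varepsilon$ for large $T$. The left factors and the transposed right factors are $(T,\kappa)$-regular, and the core is nonsingular.

On this event, the column space of the product is that of the left arm, and its row space is that of the right arm. Lemma A.3 leaves $O_\varepsilon(1)$ choices for the arm factors. The arms have full rank, so each choice determines the core.

In case 2, either $E<\sum n_{i-1}n_i$ or $k\ge2$. The upper bound in Theorem 1, proved independently below, gives $N_{\mathbf n}(T)=o(T^{\sum n_{i-1}n_i})$. A $J$-list decoder succeeds on at most $JN_{\mathbf n}(T)$ tuples. □

*Proof of Theorem 3.* Each entry of $A_{i+1}\cdots A_j$ takes at most $(n(T+1))^{j-i}$ values. Hence $N_{\mathbf n}(T)\le(n(T+1))^E$, which gives the upper bound.

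For the lower bound, pass to subsequences. Bounded widths are covered by Theorem 1. We may therefore assume that $n\to\infty$ and that each $nf(i)$ converges to some $\phi_i\in[1,R]$. By Equation 3, $E/n^2\to\sum_i1/(\phi_{i-1}\phi_i)$.

Choose a strictly concave sequence of distinct numbers $\psi_i>\phi_i$, arbitrarily close to $(\phi_i)$. Put $d_i=\lfloor n/\psi_i\rfloor$. For large $n$, we have $d_i\le n_i$, the sequence $(1/d_i)$ is concave, and any two $d_i$ differ by at least $cn$ for a fixed $c>0$. Padding with zeros gives $N_{\mathbf n}\ge N_{\mathbf d}$.

The chain $\mathbf d$ has no core factors. Take $\kappa=n^C$ with $C$ a sufficiently large constant. By Lemma A.2 and $n/T\to0$, at least half of all tuples have $(T,\kappa)$-regular factors, after transposing on the right arm. Lemma A.3 gives

$$N_{\mathbf d}(T)\ge n^{-O(n^2)}\,T^{\sum d_{i-1}d_i},$$

with a constant independent of $n$ and $T$. Take logarithms, divide by $E\log T$, pass to the limit, and then let $\psi\to\phi$. □

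### A.3 Constructing the arms

From now on the dimensions are fixed and $T$ is large. Bounded values of $T$ are absorbed into the constants.

A matrix of full column rank is *$Y$-balanced* if all its singular values are $\asymp Y$. By (G1), a rank-$d$ lattice with determinant $Y^d$ and $\lambda_1\gg Y$ has a $Y$-balanced basis matrix.

A matrix is *admissible on $[i,j]$* if it equals $A_{i+1}\cdots A_j$ for signed integer matrices of the prescribed sizes and of norm $O(T)$. The *cokernel* of a square integer matrix $F$ of size $d$ is $\mathbb Z^d/F\mathbb Z^d$.

**Lemma A.4** (Prescribed determinants). Fix $d\ge1$ and $h\ge0$. Let $q=q_1\cdots q_h$ be a product of positive integers with $\sum_{e\mid q}1/e\ll1$. There are at least $q^{d-1}/2$ products $G=F_1\cdots F_h$ of integer $d\times d$ matrices with distinct lattices $G\mathbb Z^d$, such that:

- $|\det F_j|=q_j$ and $F_j$ is $q_j^{1/d}$-balanced;
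- $G$ and every $F_j$ have cyclic cokernel.

*Proof.* The cases $d=1$ and $h=0$ are immediate. Otherwise choose $u$ uniformly in $(\mathbb Z/q)^d$. For $m\mid q$, put $\Lambda_m=\{z\in\mathbb Z^d:u\cdot z\equiv0\bmod m\}$.

A given $z$ belongs to $\Lambda_m$ with probability $\gcd(z_1,\dots,z_d,m)/m$. The expected number of nonzero vectors of $\Lambda_m$ of length at most $\varepsilon m^{1/d}$ is therefore

$$\ll\frac1m\sum_{e\mid m}e\Bigl(\frac{\varepsilon m^{1/d}}e\Bigr)^d\ll\varepsilon^d.$$

Also, $\gcd(u_1,\dots,u_d,q)=1$ with probability at least $6/\pi^2>0.6$.

Put $m_j=q_1\cdots q_j$. For a small constant $\varepsilon$, at least half of the vectors $u$ satisfy this coprimality condition and have $\lambda_1(\Lambda_{m_j})>\varepsilon m_j^{1/d}$ for every $j$. For these $u$, the group $\mathbb Z^d/\Lambda_{m_j}$ is cyclic of order $m_j$.

Choose balanced bases $G_j$ of $\Lambda_{m_j}$, with $G_0=I$, and set $F_j=G_{j-1}^{-1}G_j$. This integer matrix is $q_j^{1/d}$-balanced. Its cokernel is isomorphic to $\Lambda_{m_{j-1}}/\Lambda_{m_j}$, which is cyclic of order $q_j$. Each lattice $\Lambda_q$ arises from at most $q$ of these vectors $u$. □

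**Lemma A.5** (Dropping one dimension). Fix $d\ge2$ and $h\ge0$. Let $Y=Y_1\cdots Y_{h+1}$ with all $Y_j\ge1$. There are $\gg Y^{d(d-1)}$ distinct $(Y,O(1))$-regular matrices of the form $F_1\cdots F_hB'$. Here $F_j$ is an integer $d\times d$ matrix of norm $O(Y_j)$, and $B'$ is an integer $d\times(d-1)$ matrix of norm $O(Y_{h+1})$.

*Proof.* Apply Lemma A.4 with powers of two $q_j\asymp Y_j^d$. Each resulting $G$ has rank at least $d-1$ modulo $2$, because its cokernel is cyclic. So for all $B'$ in some residue class modulo $2$, the matrix $B=GB'$ has an odd maximal minor. This class contains $\gg Y_{h+1}^{d(d-1)}$ matrices of the required norm.

The odd minor implies that $B\mathbb Z^{d-1}+q\mathbb Z^d$ has index $q$ in $\mathbb Z^d$. This lattice is contained in $G\mathbb Z^d$, so the two are equal. Thus $B$ determines $G$ within our family, and then determines $B'$.

We obtain $\gg q^{d-1}Y_{h+1}^{d(d-1)}\asymp Y^{d(d-1)}$ full-rank matrices with entries $O(Y)$. By Lemma A.2, at least half are $(Y,\kappa)$-regular for a sufficiently large constant $\kappa$. □

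**Proposition A.1** (Arms). There are $\gg T^{\int_0^{p_0}f^{-2}}$ matrices that are admissible on $[0,p_0]$, are $T^{p_0}$-balanced, and have distinct column spaces.

*Proof.* If $p_0=0$, take the identity. Otherwise $f$ increases strictly from $1/n_0$ to $1/r$ on $[0,p_0]$. For each integer $d\in[r,n_0]$, define $\xi_d\in[0,p_0]$ by $f(\xi_d)=1/d$. Since $1/f$ is an integer at every breakpoint, $f$ is affine on each $[\xi_d,\xi_{d-1}]$.

For $d>r$, cut $[\xi_d,\xi_{d-1}]$ at the integers in its interior. Apply Lemma A.5, assigning scale $T^x$ to a piece of length $x$. This gives $\gg T^{(\xi_{d-1}-\xi_d)d(d-1)}$ regular matrices $B_d$ of size $d\times(d-1)$. Form

$$P=B_{n_0}B_{n_0-1}\cdots B_{r+1}.$$

This product has one factor for each piece of $[0,p_0]$. Its width at an integer $i$ is $\lceil1/f(i)\rceil\le n_i$. Multiply together the factors within each unit interval and pad with zeros. This shows that $P$ is admissible.

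By Equation 3, there are $\gg T^{\int_0^{p_0}f^{-2}}$ tuples $(B_d)$. The points $(\xi_d,1/d)$ lie on the concave graph of $f$. By Lemma A.3, only $O(1)$ tuples share a column space.

The same lemma and (G3) show that the singular values of $P$ have product $\gg T^{p_0r}$. Since $\|P\|\ll T^{p_0}$, the matrix $P$ is balanced. □

### A.4 Counting the core

**Lemma A.6** (One extra coordinate suffices). Fix an integer $x\ge2$. For large $T$, every $T^x$-balanced integer $r\times r$ matrix $C$ with cyclic cokernel is a product of $x$ integer matrices of norm $O(T)$, with all internal widths equal to $r+1$.

*Proof.* Put $\Delta=|\det C|$, and let $\operatorname{ord}(z)$ be the order of $z\in\mathbb Z^r$ in the cokernel. For $m\mid\Delta$, the lattice $\Lambda_m=\{z\in\mathbb Z^r:mz\in C\mathbb Z^r\}$ contains $C\mathbb Z^r$ with index $m$.

Suppose its vectors of length at most $T^{x-1}$ span a space $W$ of dimension $j\ge1$. Then

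$$\det(\Lambda_m\cap W)\ge\det(C\mathbb Z^r\cap W)/m\gg T^{xj}/m.$$

By (G2), there are $O(m/T)$ such nonzero vectors. Since $\Delta$ has $T^{o(1)}$ divisors,

$$\sum_{0<|z|\le T^{x-1}}\frac1{\operatorname{ord}(z)}\ll\sum_{m\mid\Delta}\frac1T=o(1).\tag{5}$$

Choose $\theta$ uniformly from $C^{-\top}\mathbb Z^r/\mathbb Z^r$. Modulo $1$, the value $\theta\cdot z$ is uniform on the multiples of $1/\operatorname{ord}(z)$. It lies within $\rho$ of an integer with probability at most $2\rho+1/\operatorname{ord}(z)$.

Consider the event that, for some $1\le i<x$, a nonzero $z$ satisfies

$$|z|\le\varepsilon T^i,\qquad\operatorname{dist}(\theta\cdot z,\mathbb Z)\le\varepsilon T^{-ir}.$$

By Equation 5, its probability is $O(\varepsilon^{r+1})+o(1)$. Fix a small constant $\varepsilon$ and a representative $\theta$ outside this event.

For $1\le i<x$, define a linear map of determinant one on $\mathbb R^r\times\mathbb R$ by

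$$J_i(z,y)=\bigl(T^{-i}z,\ T^{ir}(y-\theta\cdot z)\bigr).$$

The choice of $\theta$ gives $\lambda_1(J_i\mathbb Z^{r+1})\ge\varepsilon$. Hence $J_iU_i$ is $1$-balanced for some $U_i\in GL_{r+1}(\mathbb Z)$.

Let $\Pi(z,y)=z$, and let $\widetilde C$ be $C$ with the integer row $\theta^\top C$ appended. Then

$$C=(\Pi U_1)(U_1^{-1}U_2)\cdots(U_{x-1}^{-1}\widetilde C)$$

is a product of $x$ integer matrices. Up to multiplication by bounded matrices, its factors are

$$\Pi J_1^{-1}=T\Pi,\qquad J_iJ_{i+1}^{-1}=\operatorname{diag}(TI_r,T^{-r}),\qquad J_{x-1}\widetilde C=\begin{pmatrix}T^{1-x}C\\0\end{pmatrix}.$$

Each has norm $O(T)$. □

**Proposition A.2** (Core). Put $X=T^{p_k-p_0}$. For any fixed constant in the definition of admissibility, $O(X^{r^2}/\Phi_k(T))$ matrices are admissible on $[p_0,p_k]$. For a suitable constant, $\gg X^{r^2}/\Phi_k(T)$ matrices are both admissible and $X$-balanced.

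*Proof.* For $k=0$ the only product is the identity. Let $k\ge1$, put $x_j=p_j-p_{j-1}$, and abbreviate $\Phi=\Phi_k(T)$.

*Multiples in the scalar table.* Let $\mathcal D$ be the set in Lemma 1, with $Z_j\asymp T^{rx_j}$. Then $|\mathcal D|\asymp X^r/\Phi$. We claim that, for every integer $g\ge1$,

$$\bigl|\{\Delta\in\mathcal D:g\mid\Delta\}\bigr|\ll g^{-7/8}X^r/\Phi.\tag{6}$$

If $g\mid z_1\cdots z_k$, then $g=g_1\cdots g_k$ with $g_j\mid z_j$. There are $O(g^{1/8})$ ordered factorizations of $g$ into $k$ factors. For $g\le\sqrt T$, apply Lemma 1 to the bounds $Z_j/g_j$. For $g>\sqrt T$, use the trivial bound $O(X^r/g)$ and $\Phi\ll g^{1/8}$.

*Lower bound.* Take $Z_j=T^{rx_j}$. By Lemma 1, for fixed $\varepsilon$ and large $T$, only $O(\varepsilon|\mathcal D|)$ elements have a representation with some $z_j\le\varepsilon Z_j$. By Equation 6, the average of $\sum_{e\mid\Delta}1/e$ over $\mathcal D$ is $O(1)$.

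So at least half of the elements $\Delta\in\mathcal D$ satisfy $\sum_{e\mid\Delta}1/e\ll1$ and factor as $z_1\cdots z_k$ with $z_j\asymp T^{rx_j}$. For each, Lemma A.4 gives $\gg X^{r(r-1)}$ distinct $X$-balanced matrices $C=C_1\cdots C_k$ with $|\det C|=\Delta$.

Each $C_j$ is $T^{x_j}$-balanced and has cyclic cokernel. If $x_j=1$, it is a single admissible factor. Otherwise all widths strictly between $p_{j-1}$ and $p_j$ are at least $r+1$, and Lemma A.6 with zero padding makes it admissible. Summing over $\Delta$ proves the lower bound.

*Upper bound.* Choose the $Z_j\asymp T^{rx_j}$ large enough that every admissible $C$ has $|\det C|\in\mathcal D\cup\{0\}$. This settles $r=1$.

Let $r\ge2$, and let the integer $Y\asymp X$ bound the entries of $C$. Singular matrices contribute $O(Y^{r^2-1})$, which is negligible. Write $C=[B\ \ v]$, where $v$ is the last column. Then $\det C=\omega\cdot v$ for the cofactor vector $\omega=\omega(B)$. When $\omega\ne0$, let $g$ be the gcd of its entries, so that $\det\mathcal K(B)=|\omega|/g$.

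For $B$ uniform among integer matrices with entries in $[-Y,Y]$, we have

$$\mathbb E\bigl[g^{3/8};\,\omega\ne0\bigr]\ll1,\qquad\mathbb E\Bigl(\frac{Y^{r-1}}{|\omega|+Y^{r-2}}\Bigr)^{3/2}\ll1.\tag{7}$$

For the first estimate, $(Y,\kappa)$-regularity implies $g\ll\kappa^r$. Lemma A.2 therefore gives $\Pr(\omega\ne0,\ g>t)\ll t^{-1/2}$.

For the second, add independent uniform noise from $[-\frac12,\frac12]$ to the entries. The resulting $\widetilde B$ is uniform on a real cube, and $|\omega(\widetilde B)|\ll|\omega(B)|+Y^{r-2}$. The quantity $|\omega(\widetilde B)|$ is the product of the distances from each column to the span of the earlier ones. Each span has codimension at least two, so each distance has conditional $(-3/2)$-moment $O(Y^{-3/2})$. This proves Equation 7.

By the second estimate, matrices with $|\omega|\le Y^{r-2}$ contribute $O(Y^{r^2-3/2})$, which is also negligible. Fix any other $B$. The determinant is divisible by $g$, so Equation 6 bounds the number of its nonzero values.

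Two last columns giving the same determinant differ by a vector of $\mathcal S(B)$ of length $O(Y)$. By (G2) and (G3), each value arises from $O(Y^{r-1}g/|\omega|)$ columns. The remaining count is thus

$$\ll Y^{r(r-1)}\,\frac{X^r}{\Phi}\ \mathbb E\Bigl[g^{1/8}\frac{Y^{r-1}}{|\omega|};\ |\omega|>Y^{r-2}\Bigr].$$

Hölder's inequality with exponents $3$ and $3/2$, together with Equation 7, bounds the expectation by a constant. □

### A.5 Assembly, signs and attention

*Proof of Theorem 1.* For the upper bound, cut each arm at the breakpoints of $f$ and count the possible partial products. Apply Proposition A.2 to the core, where $f=1/r$. Equation 3 gives

$$N_{\mathbf n}(T)\le N^\pm_{\mathbf n}(T)\ll T^E/\Phi_k(T).$$

For the lower bound, take $P$ from Proposition A.1 and a balanced $C$ from Proposition A.2. Take $P'$ from Proposition A.1 applied to the reversed widths. The matrix $M=PC(P')^\top$ is admissible on $[0,L]$ and has norm $\gg T^L$.

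Its column and row spaces determine $P$ and $P'$ within their families, and then $M$ determines $C$. We have therefore constructed $\gg T^E/\Phi_k(T)$ distinct products. It remains to make their factors nonnegative.

Fix one factorization of each $M$. The normalized tuples $(a_i)=(A_i/T)$ lie in a compact set of the form

$$\Omega=\{(a_i):\|a_i\|\le c_0,\ \|a_1\cdots a_L\|\ge1/c_0\}.$$

We claim that each tuple in $\Omega$ admits invertible matrices $W_0,\dots,W_L$ for which every $W_{i-1}^{-1}a_iW_i$ is entrywise positive.

Choose $v_L$ with $a_1\cdots a_Lv_L\ne0$, and put $v_{i-1}=a_iv_i$. All these vectors are nonzero. Choose $W_0$ with $W_0^{-1}v_0>0$. Inductively, suppose $W_{i-1}^{-1}v_{i-1}>0$. Then $\{w:W_{i-1}^{-1}a_iw>0\}$ is an open neighborhood of $v_i$.

Take as the columns of $W_i$ the vertices of a small simplex in this neighborhood that spans the affine hyperplane $v_i+v_i^\perp$ and has centroid $v_i$. These columns form a basis, and both $W_{i-1}^{-1}a_iW_i$ and $W_i^{-1}v_i$ are positive. This proves the claim.

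Positivity is an open condition. So the $W_i$ can be taken rational, and they work on a neighborhood of the tuple. By compactness, finitely many choices cover $\Omega$. One choice therefore works for a fixed positive fraction of our products.

For that choice, let the positive integer $c_1$ clear the denominators of all maps $A\mapsto W_{i-1}^{-1}AW_i$. The matrices $c_1W_{i-1}^{-1}A_iW_i$ have positive integer entries of size $O(T)$. Their product is $c_1^LW_0^{-1}MW_L$, which determines $M$.

Hence $N_{\mathbf n}(c_2T)\gg T^E/\Phi_k(T)$ for an integer constant $c_2$. Replacing $T$ by $\lfloor T/c_2\rfloor$ completes the proof. □

*Proof of the corollaries.* Corollary 1 is the case of equal widths, where $k=L$ and $E=Ln^2$.

With addressable slots, the operands of different input states can be chosen independently. Thus $D^{\rm real}=N_{(s,d,s)}(T)^m$. Equation 1 gives $D^{\rm cap}\asymp T^{2ms\min\{s,d\}}$, and Corollary 2 follows.

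In Corollary 3, the external tags make the operands of all branches and blocks independently assignable. The number of trace assignments is exactly

$$\Bigl[N_{(s,d,s)}(T)^H\,(T+1)^{sD}\,N_{(1,1,1)}(T)^{\gamma sD}\Bigr]^{m\ell}.$$

Substituting Theorem 1 gives the stated order. □
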